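# Sharp approximation error bounds for radial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scovel, Hush, Steinwart and Theiler bounded the approximation error function of a mixture of kernels by the mean of those of its components. We replace this mean by a smaller quantity, which for finite mixtures is the best possible bound of its kind. For Hölder continuous radial kernels and Lipschitz risks we prove a converse inequality and find its critical exponent. For the hinge risk under a margin-noise condition, we show that the new bound gives the exact worst-case order for every radial kernel, with constants independent of the kernel. The exponential kernel and Student's kernel are worked out explicitly.

## 1 Introduction

Learning rates for support vector machines depend on how well regularized minimization approximates unregularized minimization. For a risk $\mathcal R$ with infimum $\mathcal R^*$ and a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H_k$, this is measured by the approximation error function

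$$A_k(\lambda):=\inf_{f\in H_k}\big(\lambda\|f\|_{H_k}^2+\mathcal R(f)-\mathcal R^*\big),\qquad\lambda>0.\tag{1}$$

For the hinge risk and the Gaussian kernels $k_t(x,x')=e^{-t^2\|x-x'\|^2}$ on the unit ball of $\mathbb R^d$, a margin-noise exponent $\beta$ gives $A_{k_t}(\lambda)\le C(\lambda t^d+t^{-\beta})$. See Steinwart and Scovel [19] and [17, Thm. 8.18], and see [4] for later developments. Other radial kernels are mixtures $k_\mu=\mathbb E_{t\sim\mu}k_t$ of Gaussians. Write $A_t:=A_{k_t}$ and $A_\mu:=A_{k_\mu}$. The main result of Scovel, Hush, Steinwart and Theiler [15, Cor. 3.5] is that, for convex risks,

$$A_\mu(\lambda)\le\mathbb E_{t\sim\mu}A_t(\lambda).\tag{2}$$

They deduce bounds for the exponential kernel and Student's kernel. However, neither bound tends to zero when the kernel is fixed and $\lambda\to0$. Better Gaussian estimates cannot make (2) sharp: we will see that the worst case of its right side never decays faster than $(\log\log\frac1\lambda/\log\frac1\lambda)^\beta$, while for the exponential kernel its left side decays polynomially.

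The loss is visible with two kernels. If $f_i\in H_{k_i}$, then $p_1f_1+p_2f_2$ has squared norm at most $p_1^2\|f_1\|^2/\mu_1+p_2^2\|f_2\|^2/\mu_2$ in the RKHS of $\mu_1k_1+\mu_2k_2$. Inequality (2) corresponds to $p=\mu$, but any probability vector $p$ may be used. We therefore define

$$B_\mu(\lambda):=\inf_\rho\ \mathbb E_{t\sim\mu}\big[\rho(t)\,A_t\big(\lambda\rho(t)\big)\big],\tag{3}$$

where $\rho$ ranges over the probability densities with respect to $\mu$, and the integrand is $0$ where $\rho(t)=0$. Theorem 3.1 shows that $A_\mu\le B_\mu\le\mathbb E_{t\sim\mu}A_t$ for general mixtures.

Our two main results show that, for radial kernels, $B_\mu$ also controls $A_\mu$ from below. The first, Theorem 4.1, concerns individual risks. If $k_\mu$ is nonconstant and $\mu([s,\infty))=O(s^{-a})$, then every convex $L$-Lipschitz risk on the unit ball satisfies

$$B_\mu(c\lambda^\kappa)-L^2\lambda\le A_\mu(\lambda)\le B_\mu(\lambda),\qquad0<\lambda\le1,\tag{4}$$

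for each $\kappa>3+2d/a$. This threshold cannot be lowered.

The second, Theorem 4.4, concerns the hinge risk. For $n\in\mathbb N=\{1,2,\dots\}$ put

$$\sigma_t(n):=(1+t)^{-d}\Big(\frac{t^2}{t^2+n}\Big)^n,\quad\sigma_\mu(n):=\mathbb E_{t\sim\mu}\sigma_t(n),\quad N_\mu(\lambda):=\min\{n:\sigma_\mu(n)\le\lambda n^\beta\}.\tag{5}$$

Over the distributions with margin-noise exponent $\beta$, the suprema of $A_\mu(\lambda)$ and of $B_\mu(\lambda)$ are both of order $N_\mu(\lambda)^{-\beta}$. No assumption is made on $\mu$, and the constants depend on neither $\mu$ nor $\lambda$. The order is $\lambda^{\beta/(\beta+d+1)}$ for a fixed exponential kernel and $\log^{-\beta}(1/\lambda)$ for a fixed Student kernel.

Several ingredients are known. The RKHS of a mixture is described in [15] and by Hotz and Telschow [5]. The duality behind Theorem 3.1 is standard in multiple kernel learning [8, 12], and Meyer and Honorio [11] use it to bound hard-margin solutions for finite sums of kernels. Loustau [10] bounds the hinge approximation error for Sobolev kernels, including the exponential kernel, under different assumptions: a bounded marginal density and Besov regularity of the Bayes rule. Logarithmic approximation by analytic kernels goes back to Smale and Zhou [16]. For regression with a fixed Gaussian kernel, Lin and Reimherr [9] obtain the scale $\log\frac1\lambda/\log\log\frac1\lambda$ using polynomials multiplied by a Gaussian. We use that device too; see also [18, 7]. Janz, Akhavan and Tsybakov [6] find analogous regimes for the effective dimension of three classes of kernels. Our smoothing of the Bayes rule follows [19], and our lower bounds use functionals that annihilate polynomials, as is done for interpolation matrices in [2, 13]. We know of no earlier converse such as (4), and of no earlier matching bounds that cover all radial kernels.

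Let us fix notation. We abbreviate $H_t:=H_{k_t}$ and $H_\mu:=H_{k_\mu}$. We write $k\ll k'$ if $k'-k$ is a kernel, and $F\asymp G$ if $F/G$ lies between two positive constants. The supremum norm on the input space $X$ is $\|\cdot\|_\infty$, and $\hat u(\omega):=\int u(x)e^{-i\langle\omega,x\rangle}dx$. A *radial kernel* is a function $\varphi(\|x-x'\|)$, with $\varphi$ continuous and $\varphi(0)=1$, that is a kernel in every dimension. The normalization is harmless because $A_{ck}(\lambda)=A_k(\lambda/c)$.

**Theorem 1.1 (Schoenberg [14])** *The radial kernels are exactly the mixtures $k_\mu=\mathbb E_{t\sim\mu}k_t$ of Gaussian kernels with respect to Borel probability measures $\mu$ on $[0,\infty)$.*

## 2 Duality for mixtures

In Sections 2 and 3 the kernels $k_t$ need not be Gaussian. Let $(T,\mu)$ be a probability space and $(X,\nu)$ a $\sigma$-finite measure space. Let $(k_t)_{t\in T}$ be kernels on $X$ such that $(t,x,x')\mapsto k_t(x,x')$ is measurable and $\mathbb E_{t\sim\mu}k_t(x,x)<\infty$ for all $x$. We assume that $\int k(x,x)\,d\nu(x)<\infty$ when $k$ is $k_\mu$ or any $k_t$. For each such $k$ the inclusion $I_k:H_k\to L_2(\nu)$ is bounded, and

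$$q_k(g):=\|I_k^*g\|_{H_k}^2=\iint k(x,x')g(x)g(x')\,d\nu(x)\,d\nu(x'),\qquad g\in L_2(\nu).\tag{6}$$

Thus $q_k(g)$ is the squared norm of the functional $f\mapsto\int fg\,d\nu$ on $H_k$. We abbreviate it by $q_t$ or $q_\mu$.

A *risk* is a continuous convex function $\mathcal R:L_2(\nu)\to\mathbb R$ with $\mathcal R^*:=\inf\mathcal R>-\infty$. We write $\mathcal R(f)$ for $\mathcal R(I_kf)$. Under the hypothesis of [15, Cor. 3.5] that $\mu$-almost every $H_t$ has infimal risk $\mathcal R^*$, definition (1) agrees with the one used there. We do not need this hypothesis. Define

$$D(g):=\inf_{u\in L_2(\nu)}\big(\mathcal R(u)-\mathcal R^*+\langle g,u\rangle\big)\in[-\infty,\infty).$$

**Lemma 2.1** *If $k$ is $k_\mu$ or any $k_t$, then*

$$A_k(\lambda)=\max_{g\in L_2(\nu)}\Big(D(g)-\frac{q_k(g)}{4\lambda}\Big),\qquad\lambda>0.\tag{7}$$

*Moreover, $q_\mu(g)=\mathbb E_{t\sim\mu}q_t(g)$, and $(t,\lambda)\mapsto A_t(\lambda)$ is measurable.*

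In particular, $B_\mu$ is well defined. Like each $A_t$, it is nondecreasing.

## 3 The reweighted approximation error inequality

We can now state the general inequality.

**Theorem 3.1** *Under the assumptions of Section 2, every risk satisfies*

$$A_\mu(\lambda)\le B_\mu(\lambda)\le\mathbb E_{t\sim\mu}A_t(\lambda),\qquad\lambda>0.$$

It follows that the squared norm needed to reach a given accuracy in $H_\mu$ is at most the harmonic mean of the squared norms needed in the components. This extends the familiar concavity of the squared hard margin as a function of the kernel.

**Corollary 3.2** *Let $\varepsilon\ge0$, and let $w:T\to[0,\infty)$ be measurable with $0<\mathbb E_\mu w<\infty$. Suppose that whenever $w(t)>0$, some $f_t\in H_t$ satisfies $\mathcal R(f_t)-\mathcal R^*\le\varepsilon$ and $\|f_t\|_{H_t}^2\le1/w(t)$. Then*

$$B_\mu(\lambda)\le\varepsilon+\frac{\lambda}{\mathbb E_\mu w}.$$

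For finite mixtures, no valid bound that depends only on $\mu$ and the functions $A_t$ is ever smaller than $B_\mu$.

**Theorem 3.3** *Let $T$ be finite and let $\mu$ charge every point. Given kernels $(k_t)$ and a risk as in Section 2, there are kernels $(\tilde k_t)$ and a risk on another measure space, satisfying the same assumptions, such that $\tilde A_t=A_t$ for all $t$ and $\tilde A_\mu=B_\mu$.*

## 4 Radial kernels

From now on $X$ is the closed unit ball of $\mathbb R^d$, $d\ge1$, the $k_t$ are the Gaussian kernels, and $\mu$ is a Borel probability measure on $[0,\infty)$. The assumptions of Section 2 then hold for every finite Borel measure $\nu$ on $X$.

We call a risk *$L$-Lipschitz* if $|\mathcal R(f)-\mathcal R(f')|\le L\|f-f'\|_\infty$ for bounded measurable $f,f'$. The hinge and logistic risks are examples.

**Theorem 4.1** *Suppose that $k_\mu$ is nonconstant and that $\mu([s,\infty))\le c_2s^{-a}$ for all $s>0$, where $a>0$.*

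*i) For each $\kappa>3+2d/a$ there is $c=c(\mu,d,\kappa)>0$ such that, for every finite $\nu$ and every $L$-Lipschitz risk,*

$$B_\mu(c\lambda^\kappa)\le A_\mu(\lambda)+L^2\lambda,\qquad0<\lambda\le1.\tag{8}$$

*ii) If also $\mu([s,\infty))\ge c_1s^{-a}$ for some $c_1>0$ and all $s\ge1$, then no such $c$ exists when $0<\kappa<3+2d/a$.*

Since $1-\varphi(r)\ge(1-e^{-1})\mu([1/r,\infty))$, part i) applies to every nonconstant Hölder continuous radial kernel. For these kernels and any Lipschitz risk, $A_\mu$ decays polynomially if and only if $B_\mu$ does. Likewise, $A_\mu(\lambda)\asymp\log^{-b}(1/\lambda)$ as $\lambda\to0$ if and only if the same holds for $B_\mu$. For the exponential kernel the threshold is $2d+3$.

To obtain exact orders we need two lemmas that are uniform in the width $t$. Together they identify $1/\sigma_t(n)$ as the squared norm needed to resolve distances of order $1/n$. Put $\theta:=1/(30\sqrt d)$ and $\ell:=1/\sqrt d$, so that $[0,\ell]^d\subset X$. Constants $C_d$ depend only on $d$.

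**Lemma 4.2** *Let $n\in\mathbb N$, and let $u\in L_2(\mathbb R^d)$ be real and continuous, with $\hat u$ supported in $\{\|\omega\|\le\theta n\}$. For every $t>0$ there is $f\in H_t$ with*

$$\|f-u\|_\infty\le C_d\,2^{-n/2}\|u\|_{L_2(\mathbb R^d)},\qquad\|f\|_{H_t}^2\le C_d\,\frac{\|u\|_{L_2(\mathbb R^d)}^2}{\sigma_t(n)}.$$

**Lemma 4.3** *Let $n\in\mathbb N$ and $0<h\le\ell/(3n)$. There is a bounded function $g$ supported in $[0,(3n-1)h]\times[0,\ell]^{d-1}$ such that $\int|g|\,dx=1$, the sets $\{g>0\}$ and $\{g<0\}$ are at distance at least $h/2$, and for every $\mu$,*

$$\Big(\int fg\,dx\Big)^2\le C_d\,\frac{\sigma_\mu(n)}{nh}\,\|f\|_{H_\mu}^2,\qquad f\in H_\mu.$$

*The same inequality holds for each translate of $g$ supported in $X$.*

Now let $P$ be a distribution on $X\times\{-1,1\}$, let $\nu=P_X$, and consider the hinge risk $\mathcal R(f)=\mathbb E_P\max\{0,1-yf(x)\}$. For a version $\eta$ of $P(y=1\mid x)$, put $X_{\pm}:=\{\pm(2\eta-1)>0\}$. Let $\Delta(x):=\operatorname{dist}(x,X_\mp)$ for $x\in X_\pm$, and $\Delta(x):=0$ otherwise. The distance to the empty set is $\infty$.

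Fix $\beta,c_0>0$. Let $\mathcal P$ be the set of distributions that have margin-noise exponent $\beta$ with constant $c_0$ in the sense of [17, Def. 8.15]. That is, for some version $\eta$,

$$\int_{\Delta<r}|2\eta-1|\,dP_X\le c_0r^\beta,\qquad r>0.\tag{9}$$

We show the dependence on $P$ by a superscript and put $\overline A_\mu(\lambda):=\sup_{P\in\mathcal P}A^P_\mu(\lambda)$.

**Theorem 4.4** *There are constants $c,C>0$, depending only on $d$, $\beta$ and $c_0$, with the following properties.*

*i) For every radial kernel $k_\mu$ and every $\lambda>0$,*

$$c\,N_\mu(\lambda)^{-\beta}\le\overline A_\mu(\lambda)\le\sup_{P\in\mathcal P}B^P_\mu(\lambda)\le C\,N_\mu(\lambda)^{-\beta}.$$

*ii) There is a single $Q\in\mathcal P$ such that, for every radial kernel $k_\mu$ and every $\lambda>0$,*

$$A^Q_\mu(\lambda)\ge c\,N_\mu(\lambda)^{-\beta}\big(\log(2N_\mu(\lambda))\big)^{-2\max\{1,\beta\}}.$$

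We apply this to the two kernels studied in [15].

**Corollary 4.5** *For the exponential kernel $k_\mu(x,x')=e^{-\alpha\|x-x'\|}$ and all $\alpha,\lambda>0$,*

$$\overline A_\mu(\lambda)\asymp\min\Big\{1,\ \lambda\alpha^d+\Big(\frac\lambda\alpha\Big)^{\frac\beta{\beta+d+1}}\Big\},$$

*with constants depending only on $d$, $\beta$ and $c_0$.*

**Corollary 4.6** *For Student's kernel $k_\mu(x,x')=(1+m^{-1}\|x-x'\|^2)^{-\alpha}$ with $m,\alpha>0$,*

$$\overline A_\mu(\lambda)\asymp\log^{-\beta}(1/\lambda),\qquad0<\lambda\le1/2,$$

*with constants that also depend on $m$ and $\alpha$.*

**Remark 4.7** For the exponential kernel and $d\ge2$, [15, Cor. 4.2] gives the bound $C(\lambda^{1/d}\alpha+\alpha^{-\beta})$. Optimizing it over $\alpha$ yields the order $\lambda^{\beta/(d\beta+d)}$. Optimizing Corollary 4.5 yields $\lambda^{\beta/(\beta+d)}$, so the exponent improves even when the width is tuned.

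### 4.1 Further consequences for radial kernels

Theorem 4.4 also gives the order for a fixed Gaussian kernel, and it identifies the radial kernels that admit a polynomial bound.

**Corollary 4.8** *For fixed $\mu$, the following hold as $\lambda\to0$.*

*i) If $k_\mu=k_t$ with $t>0$, then $\overline A_\mu(\lambda)\asymp(\log\log\frac1\lambda/\log\frac1\lambda)^\beta$.*

*ii) If $\mu([s,\infty))\asymp s^{-a}$ for $s\ge1$, then $\overline A_\mu(\lambda)\asymp\lambda^{\beta/(\beta+d+a)}$.*

*iii) We have $\overline A_\mu(\lambda)=O(\lambda^b)$ for some $b>0$ if and only if there are $a,c>0$ with $\int_{[s,\infty)}t^{-d}d\mu(t)\ge cs^{-a}$ for all $s\ge1$.*

Finally, inequality (2) cannot yield Corollary 4.5 or 4.6, whatever Gaussian estimates are inserted into it.

**Theorem 4.9** *For every $\mu$ there is $c>0$ such that, for all small $\lambda$,*

$$\sup_{P\in\mathcal P}\mathbb E_{t\sim\mu}A^P_t(\lambda)\ge c\Big(\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\Big)^\beta,\qquad\mathbb E_{t\sim\mu}A^Q_t(\lambda)\ge c\log^{-\beta-1}(1/\lambda).$$

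The second bound and Corollary 4.5 show that, for the exponential kernel, (8) fails for every $\kappa$ if $B_\mu$ is replaced by the right side of (2).

## 5 Proofs

**Proof of Lemma 2.1:** For $f\in H_k$ and $g\in L_2(\nu)$,

$$\lambda\|f\|_{H_k}^2+\mathcal R(f)-\mathcal R^*\ge\lambda\|f\|_{H_k}^2+D(g)-\langle I_k^*g,f\rangle\ge D(g)-\frac{q_k(g)}{4\lambda}.$$

The left side is continuous, convex and coercive, so it has a minimizer $f$. The sum and chain rules for subdifferentials of continuous convex functions [3, Ch. I, §5] give $g$ with $-g\in\partial\mathcal R(I_kf)$ and $2\lambda f=I_k^*g$. For this pair both inequalities are equalities, which proves (7).

Since $|k_t(x,x')|^2\le k_t(x,x)k_t(x',x')$, Fubini's theorem applies to (6). It shows that $t\mapsto q_t(g)$ is measurable with mean $q_\mu(g)$.

By joint measurability, all the functions $k_t(\cdot,x)$ are measurable with respect to one countably generated $\sigma$-algebra, on which we may assume that $\nu$ is $\sigma$-finite. Hence the images of all the $H_t$ lie in one separable closed subspace of $L_2(\nu)$. If $\Pi$ is the orthogonal projection onto it, then $q_t(g)=q_t(\Pi g)$. Choose a sequence $(g_j)$ such that the pairs $(\Pi g_j,D(g_j))$ form a dense subset of $\{(\Pi g,D(g)):D(g)>-\infty\}$. Then $A_t(\lambda)=\sup_j(D(g_j)-q_t(g_j)/(4\lambda))$, which is measurable. ■

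**Proof of Theorem 3.1:** Let $g$ attain the maximum in (7) for $k_\mu$, and let $\rho$ be a probability density. For every $t$,

$$\rho(t)A_t(\lambda\rho(t))\ge\rho(t)D(g)-\frac{q_t(g)}{4\lambda}.$$

This follows from (7) if $\rho(t)>0$ and is trivial otherwise. The mean of the right side is $A_\mu(\lambda)$, which proves the first inequality. For the second, take $\rho=1$. ■

**Proof of Corollary 3.2:** Take $\rho=w/\mathbb E_\mu w$. Where $\rho(t)>0$, inserting $f_t$ into (1) gives $A_t(\lambda\rho(t))\le\varepsilon+\lambda/\mathbb E_\mu w$. ■

**Proof of Theorem 3.3:** We may assume $\mathcal R^*=0$. Equip $T\times X$ with the product of counting measure and $\nu$, so that its $L_2$ space consists of tuples $u=(u_t)_{t\in T}$. Let $\tilde k_t$ equal $k_t$ on pairs of points of $\{t\}\times X$, and $0$ on all other pairs. Put

$$\tilde{\mathcal R}(u):=\inf_p\sum_tp_t\mathcal R(u_t/p_t),$$

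where $p$ ranges over the strictly positive probability vectors. The sum is jointly convex in $(p,u)$, so $\tilde{\mathcal R}$ is convex. It is nonnegative and locally bounded above, hence continuous, and its infimum is $0$.

If $u$ vanishes outside $\{t\}\times X$, then convexity and continuity of $\mathcal R$ give

$$\tilde{\mathcal R}(u)=\inf_p\big(p_t\mathcal R(u_t/p_t)+(1-p_t)\mathcal R(0)\big)=\mathcal R(u_t).$$

Thus $\tilde A_t=A_t$. The RKHS of $\tilde k_\mu$ consists of the tuples with $u_t\in H_t$, and its squared norm is $\sum_t\|u_t\|_{H_t}^2/\mu(\{t\})$. Substituting $u_t=p_tf_t$ and exchanging infima, we obtain

$$\tilde A_\mu(\lambda)=\inf_p\sum_tp_tA_t\big(\lambda p_t/\mu(\{t\})\big)\ge B_\mu(\lambda).$$

Theorem 3.1 gives the reverse inequality. ■

**Proof of Theorem 4.1:** i) Fix $\tau>0$ with $\mu([2\tau,\infty))>0$. For $0<\lambda\le1$ put

$$\delta:=\mu([2\tau,\infty))\lambda^2,\qquad S:=\sup\{s:\mu([s,\infty))\ge\delta\},\qquad S':=(2c_2/\delta)^{1/a}.$$

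Then $S\ge2\tau$ and $\mu((S,\infty))\le\delta\le\mu([S,\infty))$. The tail bound gives $\mu([S,S'])\ge\delta/2$.

We need an element of $H_\tau$ that is close to $1$ on $X$. Let $Y\sim\mathcal N(0,I/(4\tau^2))$ and $\chi(x):=\Pr(\|x-Y\|\le1+r)$, where $r>0$ solves $2^{d/2}e^{-\tau^2r^2}=\lambda$. Since $\mathbb Ee^{\tau^2\|Y\|^2}=2^{d/2}$, Markov's inequality gives $\|1-\chi\|_\infty\le\lambda$. The Fourier transform of $\chi$ is that of the indicator of a ball of radius $1+r$, multiplied by $e^{-\|\omega\|^2/(8\tau^2)}$. By (15), $\|\chi\|_{H_\tau}^2\le C_d\tau^d(1+r)^d$. Hence

$$J:=(1+\|\chi\|_{H_\tau})^2\le C\log^{d/2}(e/\lambda),$$

where $C$ depends only on $d$ and $\tau$.

Let $\mu_1,\mu_2,\mu_3$ be the restrictions of $\mu$ to $[0,\tau]$, $(\tau,S]$ and $(S,\infty)$. By Theorem 6.1, every $f\in H_\mu$ can be written as $f_1+f_2+f_3$ with $\sum_i\|f_i\|_{H_{\mu_i}}^2=\|f\|_{H_\mu}^2$. Put $\tilde f:=\chi f_1+f_2$. The reproducing property gives $\|f_1\|_\infty\le\|f_1\|_{H_{\mu_1}}$ and $\|f_3\|_\infty\le\lambda\|f_3\|_{H_{\mu_3}}$. Therefore

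$$\mathcal R(\tilde f)-\mathcal R(f)\le\sqrt2L\lambda\|f\|_{H_\mu}\le\tfrac\lambda2\|f\|_{H_\mu}^2+L^2\lambda.$$

Since $k_\tau k_t=k_{\sqrt{\tau^2+t^2}}$, both $k_\tau k_{\mu_1}$ and $k_{\mu_2}$ are mixtures of mass at most $1$ of Gaussians with parameters in $[\tau,S]$. By (14), both are $\ll(s/\tau)^dk_s$ for $s\ge S$. Theorem 6.1 now yields

$$\|\tilde f\|_{H_s}^2\le J(S'/\tau)^d\|f\|_{H_\mu}^2,\qquad s\in[S,S'].$$

In (3) take $\rho:=\mathbf 1_{[S,S']}/\mu([S,S'])\le2/\delta$, and put $\lambda':=\lambda\delta(\tau/S')^d/(4J)$. Inserting $\tilde f$ into each $A_s$ gives

$$B_\mu(\lambda')\le\lambda\|f\|_{H_\mu}^2+\mathcal R(f)-\mathcal R^*+L^2\lambda.$$

Take the infimum over $f$. Since $\lambda'\ge c'\lambda^{3+2d/a}\log^{-d/2}(e/\lambda)\ge c\lambda^\kappa$, we obtain (8).

ii) Fix $\vartheta\in(0,1)$ and an integer $p$ with $2p(1-\vartheta)\ge d+2a$. Let $0<h\le1/p$ and $\varepsilon:=h^{a/2}$. The constants below do not depend on $h$. Let $\Lambda_1f$ be the Lebesgue average of $f$ over $X$, and put

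$$\Lambda_2f:=2^{-p}\sum_{j=0}^p(-1)^j\binom pjf(jhe_1),\qquad\mathcal R(f):=\max\{0,\ 1-\Lambda_1f,\ \varepsilon-\Lambda_2f\}.$$

Let $\nu$ be Lebesgue measure on $X$ plus unit masses at the points $jhe_1$. Then each $\Lambda_i$ is represented by some $g_i\in L_2(\nu)$, and $\mathcal R$ is a $1$-Lipschitz risk with $\mathcal R^*=0$. By (13) and Plancherel's theorem,

$$q_t(g_1)\le Ct^{-d},\qquad q_t(g_2)=\mathbb E\sin^{2p}(h\omega_1/2)\le C(ht)^{2p},$$

where $\omega_1\sim\mathcal N(0,2t^2)$. As a function of $ht>0$, this expectation is continuous and positive, with a positive limit at infinity. Hence $q_\mu(g_2)\ge c'\mu([1/h,\infty))\ge c'c_1\varepsilon^2$.

It follows that some $f_2\in H_\mu$ has $\Lambda_2f_2=2\varepsilon$ and $\|f_2\|_{H_\mu}\le C_1$. In particular, $|\Lambda_1f_2|\le C_1$. Fix $s_0$ with $\mu([0,s_0])>0$, and let $f_1\in H_\mu$ be the multiple of $\int_{[0,s_0]}k_t(0,\cdot)\,d\mu(t)$ with $\Lambda_1f_1=1+C_1$. This function is smooth and independent of $h$, so $|\Lambda_2f_1|\le Ch^p\le\varepsilon$ for small $h$. Then $\mathcal R(f_1+f_2)=0$, and so $A_\mu(\lambda)\le C_2\lambda$ for all $\lambda>0$.

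On the other hand, $\mathcal R\ge\varepsilon(1-\Lambda_1)$ and $\mathcal R\ge\varepsilon-\Lambda_2$, so $D(\varepsilon g_1)\ge\varepsilon$ and $D(g_2)\ge\varepsilon$. By (7), $A_t(\lambda)\ge\varepsilon-w(t)/(4\lambda)$, where $w(t):=\min\{\varepsilon^2q_t(g_1),q_t(g_2)\}$. Consequently $B_\mu(\lambda)\ge\varepsilon-\mathbb E_\mu w/(4\lambda)$. Splitting the integral at $t=h^{-\vartheta}$ gives

$$\mathbb E_\mu w\le Ch^{2p(1-\vartheta)}+C\varepsilon^2h^{\vartheta(d+a)}\le C'\varepsilon^{2+2\vartheta(1+d/a)}.$$

Suppose (8) holds, and take $\lambda=\varepsilon/(2C_2+2)$. Then $B_\mu(c\lambda^\kappa)\le\varepsilon/2$, which forces $2c\lambda^\kappa\varepsilon\le\mathbb E_\mu w$. Letting $h\to0$ gives $\kappa\ge1+2\vartheta(1+d/a)$. Now let $\vartheta\to1$. ■

**Proof of Lemma 4.2:** Assume $\|u\|_{L_2(\mathbb R^d)}=1$. Put $b:=\theta n$ and $z:=n/t^2$, so that $1/\sigma_t(n)=(1+t)^d(1+z)^n$.

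Suppose first that $z\le100d$, and take $f:=u|_X$. By (15), $\|f\|_{H_t}^2\le t^de^{b^2/(4t^2)}$. This suffices, because

$$\frac{b^2}{4t^2}=\frac{nz}{3600d}\le\frac{nz}{1+z}\le n\log(1+z).$$

Now suppose that $z>100d$. By Fourier inversion and the Cauchy–Schwarz inequality, $u$ extends to an entire function on $\mathbb C^d$ with

$$|u(\zeta)|\le C_db^{d/2}e^{b\|\zeta\|}\le C_d'e^{b(1+\|\zeta\|)}.$$

Expand $e^{t^2\sum_i\zeta_i^2}u(\zeta)=\sum_\gamma c_\gamma\zeta^\gamma$; the coefficients are real. On the polydisc $\max_i|\zeta_i|\le4$ this function is bounded by

$$C_d\exp\big(16dt^2+b(1+4\sqrt d)\big)\le C_d\exp(0.16n+n/6)\le C_d2^{n/2}.$$

Cauchy's estimates give $|c_\gamma|\le C_d2^{n/2}4^{-|\gamma|}$. Put $f(x):=e^{-t^2\|x\|^2}\sum_{|\gamma|\le n}c_\gamma x^\gamma$. Since $\sum_\gamma2^{-|\gamma|}=2^d$,

$$\|f-u\|_\infty\le\sum_{|\gamma|>n}|c_\gamma|\le C_d2^{-n/2}.$$

Finally, (16) and the inequalities $\gamma!\le n^{|\gamma|}$ and $z>16$ yield

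$$\|f\|_{H_t}^2\le C_d2^n\sum_{|\gamma|\le n}2^{-|\gamma|}\Big(\frac z{16}\Big)^{|\gamma|}\le C_d2^d\Big(\frac z8\Big)^n\le\frac{C_d2^d}{\sigma_t(n)}.$$

■

**Proof of Lemma 4.3:** Let $v$ be the uniform probability density on

$$\bigcup_{i=0}^{n-1}\big[2ih,\,2ih+h/2\big]\times[0,\ell]^{d-1}.$$

Then $\int v^2dx=2\ell^{1-d}/(nh)$. Define

$$g:=2^{-n}\sum_{j=0}^n(-1)^j\binom njv(\cdot-jhe_1).$$

The positive terms are supported on slabs $x_1\in[ih,ih+h/2]$ with $i$ even, and the negative terms on such slabs with $i$ odd. In both cases $0\le i\le3n-2$. No cancellation occurs, and the claims on the support, the integral and the distance follow.

Let $\nu$ be Lebesgue measure on $X$. Since $q_\mu=\mathbb E_{t\sim\mu}q_t$, it remains to show that $q_t(g)\le C_d\sigma_t(n)/(nh)$ for all $t\ge0$. For $t=0$ this holds because $\int g\,dx=0$. For $t>0$ put $z:=n/t^2$. We use (13), the bound $h\le1/n$, and the identity

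$$|\hat g(\omega)|^2=\sin^{2n}(h\omega_1/2)\,|\hat v(\omega)|^2,$$

whose left side is unchanged by translating $g$.

Let $t\ge1$ and write $y:=(h\omega_1/2)^2$. Then $\|\omega\|^2/(4t^2)\ge nyz$, so

$$e^{-\|\omega\|^2/(4t^2)}\sin^{2n}(h\omega_1/2)\le\Big(\frac{\min\{1,y\}}{1+yz}\Big)^n\le(1+z)^{-n}.$$

By Plancherel's theorem, $q_t(g)\le\pi^{d/2}t^{-d}(1+z)^{-n}\int v^2dx\le C_d\sigma_t(n)/(nh)$.

Let $0<t<1$, so that $z>1$. Using $|\hat v|\le1$ and $(2n-1)!!\le n^n$, we get

$$q_t(g)\le(h/2)^{2n}(2t^2)^n(2n-1)!!\le(2z)^{-n}\le(1+z)^{-n}\le2^d\sigma_t(n).$$

Since $nh\le1$, this completes the proof. ■

**Proof of Theorem 4.4:** Write $N:=N_\mu(\lambda)$, which is finite because $\sigma_\mu\le1$. The middle inequality in i) is Theorem 3.1.

We start with the upper bound. Let $P\in\mathcal P$. Inserting $f=0$ gives $A_t^P\le1$, which settles the case $N=1$. Otherwise put $n:=N-1$ and $b:=\theta n$. By the definition of $N$, we have $\sigma_\mu(n)>\lambda n^\beta$.

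For $\|x\|\le2$, let $s_P(x):=1$ if $\operatorname{dist}(x,X_+)<\operatorname{dist}(x,X_-)$, and $s_P(x):=-1$ otherwise. For $\|x\|>2$, let $s_P(x):=0$. If $x\in X_\pm$ and $2\|x'-x\|<\min\{\Delta(x),2\}$, then $s_P(x')=\pm1$.

Let $Z$ have a fixed Schwartz probability density whose Fourier transform is supported in the unit ball. For example, normalize $|\hat\phi|^2$, where $\phi$ is a smooth bump supported in the ball of radius $1/2$. Put $u(x):=\mathbb E\,s_P(x-Z/b)$. Then $u$ is continuous, $|u|\le1$, $\|u\|_{L_2(\mathbb R^d)}\le C_d$, and $\hat u$ is supported in $\{\|\omega\|\le b\}$.

Let $M:=|2\eta-1|P_X$. Since $|u|\le1$, we have $\mathcal R(u)=1-\int(2\eta-1)u\,dP_X$, while $\mathcal R^*=1-M(X)$. By (9), $M(\min\{\Delta,2\}\le r)\le\max\{c_0,1\}r^\beta$ for all $r\ge0$. Fubini's theorem therefore gives

$$\mathcal R(u)-\mathcal R^*=\int|u-\operatorname{sign}(2\eta-1)|\,dM\le2\,\mathbb E\,M\big(\min\{\Delta,2\}\le2\|Z\|/b\big)\le Cn^{-\beta}.$$

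The hinge risk is $1$-Lipschitz. Hence, for every $t>0$, Lemma 4.2 provides $f_t\in H_t$ with $\mathcal R(f_t)-\mathcal R^*\le Cn^{-\beta}$ and $\|f_t\|_{H_t}^2\le C/\sigma_t(n)$. Corollary 3.2 with $w(t)=\sigma_t(n)/C$, which vanishes at $t=0$, yields

$$B^P_\mu(\lambda)\le Cn^{-\beta}+\frac{C\lambda}{\sigma_\mu(n)}\le2Cn^{-\beta}\le2^{\beta+1}CN^{-\beta}.$$

We turn to the lower bounds. Let $g$ be a function from Lemma 4.3, or a translate of it supported in $X$. Suppose that $P_X\ge\xi|g|\,dx$ for some $\xi>0$, and that $2\eta-1=\operatorname{sign}g$ on $\{g\ne0\}$. The conditional excess risk is nonnegative everywhere, so

$$\mathcal R(f)-\mathcal R^*\ge\xi\int\max\{0,1-f\operatorname{sign}g\}\,|g|\,dx\ge\xi\Big(1-\int fg\,dx\Big).$$

Either $\int fg\,dx\le1/2$, or Lemma 4.3 bounds $\|f\|_{H_\mu}$ from below. With the convention $1/0=\infty$, we conclude that

$$A^P_\mu(\lambda)\ge\min\Big\{\frac\xi2,\ \frac{\lambda nh}{4C_d\,\sigma_\mu(n)}\Big\}.\tag{10}$$

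For $n\in\mathbb N$ take $h:=\ell/(3n)$ and $\xi:=\min\{1,c_0\}(h/2)^\beta$. Let $P_n$ have marginal $\xi|g|\,dx+(1-\xi)\delta_{-e_1}$, with $2\eta-1=\operatorname{sign}g$ on all of $X$ and $\operatorname{sign}0:=0$. Since $\Delta\ge h/2$ on $\{g\ne0\}$, we have $P_n\in\mathcal P$. By (10), for all $\mu$ and $\lambda$,

$$A_\mu^{P_n}(\lambda)\ge c\min\{n^{-\beta},\ \lambda/\sigma_\mu(n)\}.\tag{11}$$

Taking $n=N$ completes the proof of i).

For ii), put $n_j:=2^j$ and $h_j:=\ell\,2^{-j}/(6(j+1)^2)$ for $j\ge0$. Let $g_j$ be the corresponding function from Lemma 4.3, translated by $\big(\sum_{i<j}3n_ih_i\big)e_1$. Since $\sum_j3n_jh_j=\ell\pi^2/12<\ell$, all supports lie in $[0,\ell]^d$. The support of $g_j$ is at distance at least $h_j$ from the others.

Let $\xi_j:=c'h_j^\beta$. Give $Q$ the marginal $\sum_j\xi_j|g_j|\,dx$, with the remaining mass at $-e_1$, and put $2\eta-1:=\sum_j\operatorname{sign}g_j$. On $\{g_j\ne0\}$ we have $\Delta\ge h_j/2$. Since $h_{j+1}\le h_j/2$, the left side of (9) is at most

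$$\sum_{j:\,h_j<2r}\xi_j\le\frac{c'(2r)^\beta}{1-2^{-\beta}}.$$

So for small $c'=c'(\beta,c_0)$ we have $\sum_j\xi_j\le1$ and $Q\in\mathcal P$.

Choose $j$ with $N\le2^j<2N$. The function $\sigma_\mu$ is nonincreasing, so $\sigma_\mu(n_j)\le\lambda N^\beta$. Now (10) gives

$$A^Q_\mu(\lambda)\ge cN^{-\beta}\min\{(j+1)^{-2\beta},(j+1)^{-2}\},$$

and the assertion follows from $j+1\le2\log_2(2N)$. ■

**Proof of Corollary 4.5:** We first record that, for every $p\in\mathbb N$,

$$\begin{aligned}\sigma_t(n)&\le C_p\,t^2n^{-2p}&&\text{if }t\le1,\\\sigma_t(n)&\le C_p\,t^{2p-d}n^{-2p}&&\text{if }t\ge1,\\e^{-1}(2t)^{-d}\le\sigma_t(n)&\le t^{-d}&&\text{if }t\ge n.\end{aligned}\tag{12}$$

The first line follows from $\sigma_t(n)\le t^2n^{-n}$. The second is trivial for $n<p$, and for $n\ge p$ it follows from $(1+n/t^2)^n\ge\binom np(n/t^2)^p\ge(n^2/(pt^2))^p$. The third follows from $1\le(1+n/t^2)^n\le e^{n^2/t^2}$.

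The exponential kernel has $d\mu(t)=\frac\alpha{\sqrt\pi}t^{-2}e^{-\alpha^2/(4t^2)}dt$; see [15, proof of Cor. 4.2]. This density is at most $\alpha t^{-2}$. Integrating (12) with $2p>d+1$ over $[0,1]$, $[1,n]$ and $[n,\infty)$ gives $\sigma_\mu(n)\le C_d\alpha n^{-d-1}$. Also $\sigma_\mu(n)\le\mathbb E_{t\sim\mu}t^{-d}=C_d\alpha^{-d}$. Integrating only over $[\alpha+n,2(\alpha+n)]$ gives $\sigma_\mu(n)\ge C_d^{-1}\alpha(\alpha+n)^{-d-1}$. Thus $\sigma_\mu(n)\asymp\min\{\alpha^{-d},\alpha n^{-d-1}\}$, and

$$N_\mu(\lambda)\asymp\max\Big\{1,\ \min\big\{(\lambda\alpha^d)^{-1/\beta},\ (\alpha/\lambda)^{1/(\beta+d+1)}\big\}\Big\}.$$

The assertion follows from Theorem 4.4. ■

**Proof of Corollary 4.6:** Here $d\mu(t)=\frac{2m^\alpha}{\Gamma(\alpha)}t^{2\alpha-1}e^{-mt^2}dt$; see [15, proof of Cor. 4.3]. Comparing $t^2$ with $n$ in (5) gives

$$2^{-n}(1+2\sqrt n)^{-d}\mu([\sqrt n,2\sqrt n])\le\sigma_\mu(n)\le2^{-n}+\mu([\sqrt n,\infty)).$$

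Hence $e^{-Cn}\le\sigma_\mu(n)\le Ce^{-cn}$. It follows that $N_\mu(\lambda)\asymp\log(1/\lambda)$, and Theorem 4.4 applies. ■

**Proof of Corollary 4.8:** By Theorem 4.4 it suffices to estimate $N_\mu$. In case i), $\log(1/\sigma_t(n))\sim n\log n$, so $N_\mu(\lambda)\sim\log\frac1\lambda/\log\log\frac1\lambda$.

In case ii), $\mu([n,Kn])\ge cn^{-a}$ for a sufficiently large constant $K$. For $2p>d+a$, a dyadic decomposition gives $\int_{[1,n]}t^{2p-d}d\mu\le Cn^{2p-d-a}$. By (12), $\sigma_\mu(n)\asymp n^{-d-a}$, and so $N_\mu(\lambda)\asymp\lambda^{-1/(\beta+d+a)}$.

In case iii), both conditions fail for the constant kernel, so we may assume $\sigma_\mu>0$. Put $G(s):=\int_{[s,\infty)}t^{-d}d\mu$. Since $e^{-1}2^{-d}G(n)\le\sigma_\mu(n)\le2^{-n}+G(\sqrt n)$, the function $G$ has a polynomial lower bound exactly when $\sigma_\mu$ does. If $\sigma_\mu(n)\ge cn^{-a}$, then $N_\mu(\lambda)\ge(c/\lambda)^{1/(a+\beta)}$. Conversely, suppose $N_\mu(\lambda)\ge c\lambda^{-b'}$ for some $b'>0$ and all $\lambda\le1$. For $\lambda=\sigma_\mu(n)n^{-\beta}$ we have $N_\mu(\lambda)\le n$, and therefore $\sigma_\mu(n)\ge n^\beta(c/n)^{1/b'}$. ■

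**Proof of Theorem 4.9:** Fix $s>0$ with $\mu([0,s])\ge1/2$, and let $n$ be the least positive integer with $(s^2/n)^n\le\lambda$. Then $n\sim\log\frac1\lambda/\log\log\frac1\lambda$. For $t\le s$ we have $\sigma_t(n)\le\lambda$, and hence $N_{\delta_t}(\lambda)\le n$. By (11) and Theorem 4.4 ii),

$$A_t^{P_n}(\lambda)\ge cn^{-\beta},\qquad A_t^Q(\lambda)\ge cn^{-\beta}(\log 2n)^{-2\max\{1,\beta\}}.$$

Integrating over $t\in[0,s]$ proves both assertions. ■

## 6 Appendix

We collect the standard facts used above. The first is due to Aronszajn [1, Part I, §§6–8].

**Theorem 6.1** *Let $k$ and $k'$ be kernels on the same set.*

*i) $H_{k+k'}=H_k+H_{k'}$, and $\|f\|_{H_{k+k'}}^2$ is the minimum of $\|f_1\|_{H_k}^2+\|f_2\|_{H_{k'}}^2$ over all decompositions $f=f_1+f_2$.*

*ii) If $k\ll Ck'$, then $H_k\subset H_{k'}$ and $\|f\|_{H_{k'}}^2\le C\|f\|_{H_k}^2$.*

*iii) If $f\in H_k$ and $f'\in H_{k'}$, then $ff'\in H_{kk'}$ and $\|ff'\|_{H_{kk'}}\le\|f\|_{H_k}\|f'\|_{H_{k'}}$.*

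For $t>0$ the Gaussian kernel satisfies $k_t(x,x')=\mathbb Ee^{i\langle\omega,x-x'\rangle}$ with $\omega\sim\mathcal N(0,2t^2I)$. Inserting this into (6) gives

$$q_t(g)=(4\pi t^2)^{-d/2}\int e^{-\|\omega\|^2/(4t^2)}\Big|\int g(x)e^{-i\langle\omega,x\rangle}d\nu(x)\Big|^2d\omega.\tag{13}$$

Comparing the normal densities gives the relation

$$k_r\ll(s/r)^dk_s,\qquad0<r\le s;\tag{14}$$

see also [17, Prop. 4.46]. The Fourier description of translation invariant RKHSs [20, Thm. 10.12] shows that a real continuous $u\in L_2(\mathbb R^d)$ restricts to an element of $H_t$ with

$$\|u|_X\|_{H_t}^2\le\frac{t^d}{\pi^{d/2}(2\pi)^d}\int|\hat u(\omega)|^2e^{\|\omega\|^2/(4t^2)}d\omega,\tag{15}$$

whenever the integral is finite. Finally, expanding $e^{2t^2\langle x,x'\rangle}$ shows that the functions $\sqrt{(2t^2)^{|\gamma|}/\gamma!}\;x^\gamma e^{-t^2\|x\|^2}$, indexed by multi-indices $\gamma$, form a feature map of $k_t$; see [18]. Consequently, for finite sums with real coefficients,

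$$\Big\|e^{-t^2\|x\|^2}\sum_\gamma c_\gamma x^\gamma\Big\|_{H_t}^2\le\sum_\gamma\frac{\gamma!\,c_\gamma^2}{(2t^2)^{|\gamma|}}.\tag{16}$$
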